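# Identifying the average treatment effect under outcome dependent sampling and differential misclassification in additive models with unknown links

Claude

*Autonomous unpublished manuscript*

**Summary.** Corrections for outcome dependent sampling and outcome misclassification usually take the prevalence and the error rates from outside the study. We show that additive structure can replace this information. In each treatment arm, let the disease risk, the sensitivity and the false positive rate each be an unknown smooth function of its own unknown additive index, all built from the same covariates. Diagnosed cases are sampled at an unknown constant rate. The sampling rate of controls is either constant within arms or follows a fourth model of the same kind. With at least five continuous covariates, or six in the latter design, one sample identifies all these functions, the prevalence and, under unconfoundedness, the average treatment effect. We require that sensitivity exceed the false positive rate, a condition on the links met by the logit, probit and complementary log-log links, and a generic rank condition on the observed regression. In particular, both error rates must vary with the covariates. Under further smoothness and geometric conditions, the inverse problem is Lipschitz stable, and we construct a root-$n$ consistent, semiparametrically efficient estimator of the effect.

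**Key words:** Average treatment effect; Case-control study; Differential misclassification; Identifiability; Unknown link.

## 1. Introduction

In an observational study without unmeasured confounding, the average treatment effect (ATE) is determined by the outcome regression and the covariate distribution (Rosenbaum and Rubin, 1983). Many biomedical studies observe neither directly, because subjects are recruited according to a diagnosis that may be wrong.

Outcome dependent sampling (ODS) distorts both quantities. If the outcome is accurate and its prevalence is known, weighting removes the distortion (van der Laan, 2008). Without such information, one generally obtains only bounds (Gabriel, Sachs and Sjölander, 2022). Zeng et al. (2023) treated ODS and a mismeasured outcome together, using a logistic additive model for the risk. They assumed that the prevalence and both error rates are known, and that neither errors nor selection depend on treatment or covariates. These assumptions are often doubtful. In a study of alcohol and gout, for example, a patient's drinking may influence both the diagnosis and the decision to participate.

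Several results dispense with known error rates. Constant rates can be identified through a known link (Hausman, Abrevaya and Scott-Morton, 1998; Duan et al., 2021). An additive log density ratio identifies a constant one-sided contamination (Sang et al., 2025). For differential errors, meaning errors that depend on treatment or covariates, Beesley and Mukherjee (2022) and Hochstedler Webb and Wells (2023) use parametric logistic models. Tomo, Eguchi and Yoneoka (2026) identify such a model with shared covariates, up to an exchange, when there are no false positives. Lewbel (2000) allows an unknown link, but needs a continuous covariate that is excluded from the error rates. Mondal and Wang (2024) obtain bounds from discrete instruments.

To our knowledge, no previous result identifies the ATE when the prevalence, both differential error rates and all links are unknown and no covariate is excluded from any model. We prove such a result for additive models, under link and rank conditions. It needs five continuous covariates, or six if the selection of controls also depends on covariates. The argument is local, so it needs no subjects whose risk is close to zero or one.

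Under additional regularity conditions, we also obtain efficient root-$n$ inference. For comparison, Zeng et al. (2023) established the rate $n^{-(p+1)/(2p+3)}$ with splines of degree $p$. The two models are not nested. Our conditions exclude constant error rates, for which an unknown link makes the ATE unidentifiable.

Additive models with one unknown link were studied by Horowitz (2001) and Horowitz and Mammen (2007). Two recent preprints, arXiv:2612.09318 and arXiv:2612.38050, prove uniqueness for sums of such functions. The first step of our proof, which recovers the indices up to a linear map, is related to these results. The main difficulty comes afterwards, because our regression is a mixture observed on a scale that selection has distorted in an unknown way. We show that the mixture structure itself determines the correct scale.

Section 2 establishes identifiability. Section 3 treats stability and estimation, and Section 4 discusses limitations. All proofs are in the Appendix.

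## 2. Identifiability of the average treatment effect

### 2.1 ODS with differential measurement error

Let $T$ be a binary treatment, $Y$ the true binary outcome, and $Y(0),Y(1)$ the potential outcomes. The covariate vector $X$ has a positive density on $[0,1]^D$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$.

Let $Y^*$ be the recorded outcome and $S$ the selection indicator. We observe the law of $(Y^*,T,X)$ given $S=1$, and write $\mathbb E_S$ for expectation under it.

**Assumption 1** (consistency, positivity and unconfoundedness). $Y=Y(T)$, $0<\mathbb P(T=1\mid X)<1$, and $(Y(0),Y(1))\perp T\mid X$.

**Assumption 2** (representative cases). For an unknown constant $\pi>0$ and unknown positive functions $s_0,s_1$,
$$
\mathbb P(S=1\mid Y^*=1,T,X)=\pi,\qquad \mathbb P(S=1\mid Y^*=0,T,X)=\pi/s_T(X).
$$

Each arm has four unknown functions: the risk, the sensitivity, the false positive rate and the log sampling ratio,
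$$
\begin{aligned}
p_{t1}(x)&=\mathbb P(Y=1\mid T=t,X=x),\\
p_{t2}(x)&=\mathbb P(Y^*=1\mid Y=1,T=t,X=x),\\
p_{t3}(x)&=\mathbb P(Y^*=1\mid Y=0,T=t,X=x),\\
p_{t4}(x)&=\log s_t(x).
\end{aligned}
$$
The data determine $\mu_t(x)=\mathbb E_S(Y^*\mid T=t,X=x)$ and $\psi_t=\operatorname{logit}\mu_t$.

**Lemma 2.1.** *Under Assumptions 1 and 2,*
$$
\psi_t=\operatorname{logit}\{p_{t1}p_{t2}+(1-p_{t1})p_{t3}\}+p_{t4}. \tag{1}
$$
*Let $\omega=\mu_T(X)+\{1-\mu_T(X)\}s_T(X)$ and $\Delta=p_{11}(X)-p_{01}(X)$. The population law of $(T,X)$ has density $\omega/\mathbb E_S\omega$ with respect to its sample law, and*
$$
\tau=\mathbb E_S(\omega\Delta)/\mathbb E_S(\omega). \tag{2}
$$

The task is therefore to recover four functions from the single equation (1).

### 2.2 Additive models with unknown links

We consider two designs. In **Design I**, each $p_{t4}$ is an unknown constant, and we put $k=3$. This includes ordinary case-control sampling. In **Design II**, $p_{t4}$ depends on the covariates, and we put $k=4$.

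**Assumption 3** (additivity). For $t=0,1$ and $i=1,\dots,k$,
$$
p_{ti}(x)=L_{ti}\{u_{ti}(x)\},\qquad u_{ti}(x)=\sum_{j=1}^D\phi_{tij}(x_j),
$$
where the links $L_{ti}$ and components $\phi_{tij}$ are unknown $C^4$ functions. Moreover, $0<p_{t1}<1$ and $0<p_{t3}\le p_{t2}<1$.

The two arms are unrelated, so treatment may modify every link and every component. The next two assumptions concern only the true law. They are not imposed on competing explanations of the data.

**Assumption 4** (nondegenerate links). We have $p_{t3}<p_{t2}$, and each link has a nonvanishing derivative on the range of its index. On every open subinterval of that range:

1. the functions $1,L_{ti},L_{ti}',L_{ti}''$ are linearly independent, for $i=2,3$;
2. in Design II, $L_{t4}''$ is not constant.

**Assumption 5** (rank). We have $D\ge k+2$. For each $t$ and all $x$ in a dense subset of $(0,1)^D$, every $k\times k$ minor of the following matrix is nonzero:
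$$
\left(\frac{\partial^{\,l+1}\psi_t(x)}{\partial x_{k+2}^{\,l}\,\partial x_j}\right)_{1\le j\le k+1,\ 0\le l\le k-1}. \tag{3}
$$

Assumption 5 involves only the observed law. It says that the covariates move the $k$ indices in sufficiently different directions.

**Theorem 2.1.** *Fix either design, and let the true law satisfy Assumptions 1–5. Every law that satisfies Assumptions 1–3 in that design and gives the same observed law has the same functions $p_{ti}$. Consequently the risk, both error rates, the sampling ratio, the prevalence $\mathbb P(Y=1)$ and the ATE are identifiable.*

The link and rank conditions hold generically in the usual models, even when the indices are linear.

**Proposition 2.1.** *In a given arm, let $L_1,L_2,L_3,J:\mathbb R\to(0,1)$ be real analytic with nonvanishing derivatives. In Design II let $L_4=c-\log J$, so that controls are selected with probability proportional to $J(u_4)$. Then the conditions on the links in Assumption 4 hold. If $D\ge k+2$ and the components are polynomials of any fixed positive degree, then Assumption 5 holds in that arm for Lebesgue almost all coefficients.*

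**Remark 1.** The proof applies conditionally on any further covariates, discrete or continuous. Thus only $k+2$ covariates need to enter additively, provided the assumptions hold given the others.

**Remark 2.** Distinct variation in the two error rates is essential. Suppose that in each arm they are functions of a common index, as happens when either is constant. For $c$ close to one, replace $(p_{t1},p_{t2})$ by
$$
\bigl(c\,p_{t1},\ \ p_{t3}+(p_{t2}-p_{t3})/c\bigr).
$$
This preserves Assumption 3 and the observed law, and changes $\tau$ to $c\tau$. It is the familiar ambiguity of two-component mixtures (Henry, Kitamura and Salanié, 2014). Differential errors, usually regarded as the harder case, are what make identification possible here.

**Remark 3.** The log link, which Assumption 4 excludes, also destroys identifiability. If $\log p_{t1}$, $\log p_{t2}$ and $\log p_{t3}$ are additive and $p_{t3}<p_{t2}$, then $(p_{t3}/p_{t2},\ p_{t2},\ p_{t1}p_{t2})$ is another admissible triple with the same value of (1).

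## 3. Estimation of ATE $\tau$

We observe $n$ independent draws from the law of $(Y^*,T,X)$ given $S=1$. The proof of Theorem 2.1 differentiates $\psi_t$ repeatedly, which might suggest that estimation is ill-posed. We show that, under regularity conditions, no derivatives are lost.

### 3.1 A likelihood based estimator

Let $\theta$ collect all links and components, together with the constants $p_{t4}$ in Design I. Fix an integer $r\ge D+1$ and a bound $M$. Let $\Theta$ be the set of parameters satisfying Assumption 3 such that:

- the links, defined on $\mathbb R$, and the components have derivatives of orders $0,\dots,r-1$ that are bounded by $M$ and $M$-Lipschitz;
- $1/M\le p_{ti}\le1-1/M$ for $i\le3$, and $|p_{t4}|\le M$.

We impose four conditions on the true law.

**(C1)** The sample density of $(T,X)$ is bounded and bounded away from zero.

**(C2)** The links and components are infinitely differentiable, and the bounds defining $\Theta$ hold with $M/2$ in place of $M$.

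**(C3)** In each arm and at each point of $[0,1]^D$, the gradients of the $k+D$ functions $u_{t1},\dots,u_{tk},x_1,\dots,x_D$ are pairwise linearly independent.

**(C4)** In each arm, no point of $[0,1]^D$ is a global extremum of two different indices.

Conditions (C3) and (C4) hold, for example, for linear indices with nonzero slopes whose sign patterns are neither equal nor opposite. Both persist under small $C^1$ perturbations.

Let $\hat\theta$ maximize
$$
\sum_{l=1}^n\Bigl[Y_l^*\psi_{T_l}(X_l)-\log\{1+e^{\psi_{T_l}(X_l)}\}\Bigr]
$$
over $\Theta$, with $\psi_t$ given by (1). Write $p=(p_{ti})$ and $\psi=(\psi_t)$. The norm $\|\cdot\|$ is that of $L^2([0,1]^D)$, summed over entries.

**Theorem 3.1.** *Under Assumptions 1–5 and (C1)–(C4), there is a constant $C$, depending on the true law and on $\Theta$, such that*
$$
\|\tilde p-p\|\le C\|\tilde\psi-\psi\|\qquad\text{for every }\tilde\theta\in\Theta.
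$$
*Moreover, $\|\hat p-p\|=O_p(n^{-r/(2r+1)})$.*

Thus all the unobserved functions are estimated at the usual rate for a directly observed one-dimensional regression of smoothness $r$.

### 3.2 A bias corrected estimator

A direction $h$ consists of perturbations $\dot L_{ti}$ and $\dot\phi_{tij}$, together with constants $\dot p_{t4}$ in Design I. It induces
$$
\dot u_{ti}=\sum_j\dot\phi_{tij}(x_j),\qquad \dot p_{ti}=\dot L_{ti}(u_{ti})+L_{ti}'(u_{ti})\dot u_{ti}\quad(i\le k). \tag{4}
$$
Put $\rho_{\theta,\tau}=\omega(\Delta-\tau)$ and $V=\mu_T(X)\{1-\mu_T(X)\}$. Let $A_\theta h$ and $\dot\rho_{\theta,\tau}h$ be the derivatives of $\psi_T(X)$ and $\rho_{\theta,\tau}$ in direction $h$, with $\tau$ held fixed. Both are explicit linear combinations of the $\dot p_{ti}$. Let $\mathcal B$ be the set of directions whose entries are bounded by one and 1-Lipschitz.

The correction below adapts the balancing weights of Zubizarreta (2015) and Hirshberg and Wager (2021).

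**Step 1:** *Fit the model.* Split the sample into halves and compute $\hat\theta$ on the first. Let $\mathbb P_n$ denote the average over the second.

**Step 2:** *Form a preliminary estimate.* Put $\bar\tau=\mathbb P_n(\hat\omega\hat\Delta)/\mathbb P_n\hat\omega$.

**Step 3:** *Compute weights.* Choose $\hat\gamma$, with one entry per observation in the second half, to minimize $\mathbb P_n(\hat V\gamma^2)$ subject to
$$
\sup_{h\in\mathcal B}\bigl|\mathbb P_n(\dot\rho_{\hat\theta,\bar\tau}h-\gamma\hat VA_{\hat\theta}h)\bigr|\le n^{-1/4}. \tag{5}
$$
Set $\hat\gamma=0$ if (5) is infeasible.

**Step 4:** *Correct the estimate.* Compute $\bar\tau+\mathbb P_n\{\hat\gamma(Y^*-\hat\mu)\}/\mathbb P_n\hat\omega$. Exchange the halves, and let $\hat\tau$ be the average of the two results.

**Theorem 3.2.** *Suppose Assumptions 1–5 and (C1)–(C4) hold. There is a unique $\gamma_0$ in the $L^2$ closure of $\{A_\theta h:h\text{ smooth}\}$ such that $\mathbb E_S(V\gamma_0A_\theta h)=\mathbb E_S(\dot\rho_{\theta,\tau}h)$ for all smooth $h$. Furthermore,*
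$$
\sqrt n(\hat\tau-\tau)\overset d\longrightarrow N(0,\sigma^2),\qquad
\sigma^2=\frac{\mathbb E_S\{\omega^2(\Delta-\tau)^2+V\gamma_0^2\}}{(\mathbb E_S\omega)^2}<\infty,
$$
*and $\hat\tau$ is semiparametrically efficient. Replacing $\mathbb E_S,\theta,\tau,\gamma_0$ by $\mathbb P_n,\hat\theta,\bar\tau,\hat\gamma$ gives a consistent estimator of $\sigma^2$.*

**Remark 4.** No smoothness is assumed for the propensity score, the covariate density or $\gamma_0$.

## 4. Discussion

Under Assumptions 1–5, a misclassified case-control sample contains the information needed for its own correction. Under (C1)–(C4), that information supports root-$n$ inference. It comes from additivity and from the mixture form of misclassification, and no particular link has to be specified.

Additivity remains a substantive assumption. Our asymptotic results hold at a fixed law, and we expect $\sigma^2$ to be large when the disease is rare or the law is close to those of Remarks 2 and 3. Validation data may therefore still be valuable. The likelihood is not concave, and the theory concerns its global maximizer. We have not studied computation or finite-sample performance.

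We do not know whether $k+2$ covariates are necessary or whether (C4) can be removed. We also leave open the case of a nonconstant, exactly log-additive sampling ratio, which Assumption 4 excludes.

## Appendix: Technical details of Sections 2–3

### A.1 Proof of Lemma 2.1

Let $f$ and $f_S$ be the population and sample densities of $(Y^*,T,X)$. By Assumption 2, for some constant $c$,
$$
f(1,t,x)=c f_S(1,t,x),\qquad f(0,t,x)=c\,s_t(x)f_S(0,t,x).
$$
The ratio of these identities gives (1), and their sum gives the weight $\omega$. Assumption 1 gives $\tau=\mathbb E\Delta$, and hence (2). ∎

### A.2 Proof of Theorem 2.1

#### A.2.1 Notation

Fix an arm and omit $t$. Write $F,G,H,K$ for $L_1,L_2,L_3,L_4$. Treating $u\in\mathbb R^k$ as a free variable in the product of the ranges of the indices, define
$$
m(u)=F(u_1)G(u_2)+\{1-F(u_1)\}H(u_3),\qquad \Lambda=\operatorname{logit}m,\qquad \Psi=\Lambda+K(u_4).
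$$
In Design I the last term is a constant. Then $\psi(x)=\Psi\{u(x)\}$. We write $\partial_a$ for differentiation in a direction $a$ of $u$-space, $e_i$ for the coordinate vectors, and $\partial_i=\partial_{e_i}$.

Let $\Phi(x)$ be the $(k+1)\times k$ matrix with $(j,i)$ entry $\phi_{ij}'(x_j)$. Call $x\in(0,1)^D$ *regular* if all $k\times k$ minors of (3) are nonzero there. Regular points form a dense open set.

#### A.2.2 Lemmas for Theorem 2.1

**Lemma A.1.** *On a sufficiently small box around a regular point, the following hold.*

1. *Any $k$ rows of $\Phi$ are independent, and the vectors $\nabla\Psi\{u(x)\}$ span $\mathbb R^k$ as $x_{k+2}$ alone varies.*
2. *Let $\Phi^\dagger$ be a $(k+1)\times k$ matrix whose $j$th row depends only on $x_j$. If its columns always lie in the column space of $\Phi$, then $\Phi^\dagger=\Phi B^\top$ for a constant matrix $B$.*

**Lemma A.2.** *Let $\alpha,\beta$ be real polynomials with $\alpha(c)=0\ne\beta(c)$ for some real $c$, and let $a,b\in\mathbb R^3$. Under Assumption 4, if*
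$$
\alpha(m)\,\partial_a\partial_bm=\beta(m)\,\partial_am\,\partial_bm \tag{A.1}
$$
*on a nonempty open set, then $a=0$ or $b=0$.*

Taking $\alpha(m)=m(1-m)$ and $\beta(m)=1-2m$ shows that
$$
\partial_a\partial_b\Lambda=0\text{ on a nonempty open set}\quad\Longrightarrow\quad a=0\text{ or }b=0. \tag{A.2}
$$

#### A.2.3 Proof of the theorem

Mark a competing model by tildes. By continuity, $\tilde\psi=\psi$ everywhere, and it suffices to prove $\tilde p_i(x^0)=p_i(x^0)$ at each regular point $x^0$.

**Step 1: The indices agree up to an affine map.** Differentiation in $x_1,\dots,x_{k+1}$ gives $\Phi\nabla\Psi=\tilde\Phi\nabla\tilde\Psi$. Neither matrix depends on $x_{k+2}$. Varying that coordinate and using Lemma A.1(1), we see that the column space of $\tilde\Phi$ contains that of $\Phi$. The latter has dimension $k$, so the spaces coincide. By Lemma A.1(2), $\tilde\Phi=\Phi B^\top$ with $B$ constant and invertible.

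Now hold $x_j=x_j^0$ for $j>k$. Then $\tilde u=Bu+d$ for a constant $d$, and $(x_1,\dots,x_k)\mapsto u$ is a local diffeomorphism. On a box around $u(x^0)$ we therefore have
$$
\Psi(u)=\tilde\Psi(Bu+d).
$$

**Step 2: The selection index separates.** In Design II, write $B^{-1}e_i=(b_i,\beta_i)$ with $b_i\in\mathbb R^3$. Since $\partial_4\partial_i\tilde\Psi=0$ for $i\le3$,
$$
\partial_{b_4}\partial_{b_i}\Lambda+\beta_4\beta_iK''(u_4)=0\qquad(i\le3).
$$
The first term is free of $u_4$ and $K''$ is not constant. Hence $\beta_4\beta_i=0$ and $\partial_{b_4}\partial_{b_i}\Lambda=0$.

Some $b_i$ with $i\le3$ is nonzero, so (A.2) gives $b_4=0$. Then $\beta_4\ne0$ and $\beta_1=\beta_2=\beta_3=0$. Thus $B$ is block diagonal. It follows that $\tilde\Lambda-\Lambda=p_4-\tilde p_4$ is a function of $(u_1,u_2,u_3)$ and also a function of $u_4$. It is therefore a constant, say $\log\lambda$.

In Design I this conclusion holds by definition. From now on, $B$ denotes the upper $3\times3$ block.

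**Step 3: The sampling ratio agrees.** Put $a=B^{-1}e_2$ and $b=B^{-1}e_3$. The competing mixture has no term involving both $\tilde u_2$ and $\tilde u_3$. Thus $\partial_a\partial_b$ annihilates
$$
\tilde m=\frac{\lambda m}{1+(\lambda-1)m}.
$$
Equivalently,
$$
\{1+(\lambda-1)m\}\,\partial_a\partial_bm=2(\lambda-1)\,\partial_am\,\partial_bm.
$$
Lemma A.2 forces $\lambda=1$. Hence $\tilde p_4=p_4$, $\tilde m=m$ and $\partial_a\partial_bm=0$.

**Step 4: The two error directions agree.** Write $(a^\top\xi)(b^\top\xi)=\sum_{i\le j}q_{ij}\xi_i\xi_j$. The equation $\partial_a\partial_bm=0$ reads
$$
q_{11}F''(G-H)+q_{12}F'G'+q_{22}FG''-q_{13}F'H'+q_{33}(1-F)H''=0.
$$
Assumption 4, applied in $u_2$ and then in $u_3$, gives $q_{12}=q_{22}=q_{13}=q_{33}=0$. The remaining form $q_{11}\xi_1^2+q_{23}\xi_2\xi_3$ has rank two, since $a$ and $b$ are independent. Therefore $q_{11}=0$, and $a,b$ are multiples of $e_2,e_3$ in some order.

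If the order is reversed, temporarily replace $(\tilde p_1,\tilde p_2,\tilde p_3)$ by $(1-\tilde p_1,\tilde p_3,\tilde p_2)$. After absorbing affine changes into the competing links, we obtain constants $c_2,c_3$ with
$$
m=\tilde F(u_1)\tilde G(u_2+c_2u_1)+\{1-\tilde F(u_1)\}\tilde H(u_3+c_3u_1).
$$

**Step 5: The probabilities agree.** Differentiation in $u_2$ gives
$$
\tilde G'(u_2+c_2u_1)=R(u_1)G'(u_2),\qquad R=F/\tilde F.
$$
Applying $\partial_1-c_2\partial_2$ yields $R'G'-c_2RG''=0$. By Assumption 4, $R$ is constant and $c_2=0$. In the same way, $(1-F)/(1-\tilde F)$ is constant and $c_3=0$.

Since $F$ is not constant, both ratios equal one. Thus $\tilde F=F$, and $\tilde G-G$ and $\tilde H-H$ are constants. They vanish because $F(\tilde G-G)+(1-F)(\tilde H-H)=0$.

The temporary exchange cannot have been needed, since it would give $\tilde p_2=p_3<p_2=\tilde p_3$ in the original competitor. Thus all four functions agree at $x^0$. Lemma 2.1 now identifies $\tau$ and the population law of $(T,X)$, and hence the prevalence. ∎

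#### A.2.4 Proof of the lemmas

*Proof of Lemma A.1.* The matrix (3) equals $\Phi W$, where the columns of $W$ are the derivatives of $\nabla\Psi\{u(x)\}$ in $x_{k+2}$ of orders $0,\dots,k-1$. Its minors are $\det\Phi_{-j}\det W$, where the subscript deletes row $j$. This proves the first claim.

For the second, write $\Phi^\dagger=\Phi B(x)^\top$. Then $B^\top=\Phi_{-j}^{-1}\Phi^\dagger_{-j}$ for every $j\le k+1$. The right side is free of $x_j$ and of all coordinates beyond $x_{k+1}$. Hence $B$ is constant. ∎

*Proof of Lemma A.2.* We would like to set $m=c$, although this value may not be attained. To do so, we extend (A.1) algebraically.

Restrict to a box on which (A.1) holds and $G,H\ne c$. For an open subinterval $I$ of its second side, let $\mathcal J(I)$ be the ideal of complex polynomials vanishing on
$$
\{(G,G',G'')(z):z\in I\}.
$$
By the Hilbert basis theorem, we can choose $I$ so that $\mathcal J(I)$ is maximal among these ideals. It is then prime. Indeed, if a product of two polynomials vanishes on $I$ and the first does not, the second vanishes on a subinterval and so belongs to $\mathcal J(I)$ by maximality.

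Its zero set $\mathcal V_2\subset\mathbb C^3$ is thus irreducible, and the displayed points are Zariski dense in it. Construct $\mathcal V_1$ and $\mathcal V_3$ from $F$ and $H$ in the same way. Equation (A.1) is polynomial in the nine coordinates, so it holds on $\mathcal V_1\times\mathcal V_2\times\mathcal V_3$.

By Assumption 4, there are two points of $I$ at which both $G$ and $G'/(G-c)$ differ. Any two points of an irreducible complex variety lie on an irreducible curve in that variety (Mumford, 1970, Section 6). Take such a curve in $\mathcal V_2$. Near all but finitely many $y\in\mathbb C$, it has a holomorphic parametrization whose first two coordinates are $(c+y,f_2(y))$. The function $f_2$ is algebraic, and $f_2(y)/y$ is nonconstant by irreducibility.

Likewise, $\mathcal V_3$ has parametrized curves $(c+z,f_3(z),\cdot)$ with $f_3$ algebraic and $f_3(z)/z$ nonconstant. The variety $\mathcal V_1$ has curves $(\xi,f_1(\xi),\cdot)$ with $f_1\not\equiv0$.

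Put $\xi=z/(z-y)$. Let $(y,z)$ range over a small bidisc avoiding $yz(z-y)=0$ and the exceptional values of $y$, $z$ and $\xi$. On this bidisc,
$$
m=c+\xi y+(1-\xi)z=c.
$$
Hence the product of the holomorphic expressions for $\partial_am$ and $\partial_bm$ vanishes. One of them, say the first, vanishes identically. Dividing it by $\xi y=-(1-\xi)z$ gives
$$
a_1\frac{f_1(\xi)}{\xi(1-\xi)}+a_2\frac{f_2(y)}y-a_3\frac{f_3(z)}z=0. \tag{A.3}
$$
The first term depends only on $z/y$. Applying $y\,\partial/\partial y+z\,\partial/\partial z$, we find
$$
a_2\,y\{f_2(y)/y\}'=a_3\,z\{f_3(z)/z\}'.
$$
Both sides equal a constant $\kappa$, so $a_2f_2(y)/y=\kappa\log y+\text{constant}$. The logarithm is not algebraic, so $\kappa=0$. Nonconstancy of the two ratios gives $a_2=a_3=0$, and then (A.3) gives $a_1=0$. ∎

### A.3 Proof of Proposition 2.1

A linear relation among $1,G,G',G''$ on an interval extends to $\mathbb R$ and makes $G$ an exponential polynomial. A bounded exponential polynomial is almost periodic and cannot be strictly monotone. The same applies to $H$. If $K''$ were constant, $K$ would be a polynomial of degree at most two that is strictly monotone and bounded below, which is impossible.

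The product of the minors of (3) is analytic in the coefficients and $x$. By Fubini's theorem, it suffices to show that this product is not identically zero.

Take linear components, with the first $k+1$ slope vectors in general position. Linearly independent analytic functions have a Wronskian that is not identically zero. By the factorization $\Phi W$, we therefore need only one line along which the entries of $\nabla\Psi$ are independent.

Along $u^0+ze_2$, the three entries of $\nabla\Lambda$ span the three-dimensional space
$$
\mathcal U=\{m(1-m)\}^{-1}\operatorname{span}\{1,G,G'\}
$$
of functions of $z$. This settles Design I.

In Design II, use the direction $e_2+\beta e_4$. Suppose that $K'(u_4^0+\beta z)\in\mathcal U$ for all $u_4^0$ and $\beta$. None of $K',K'',K'''$ vanishes identically, so differentiation at $\beta=0$ gives $1,z,z^2\in\mathcal U$. Then $\mathcal U$ consists of polynomials. It contains $1/m$ and $1/(1-m)$, and
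$$
(1/m-1)\{1/(1-m)-1\}=1.
$$
Thus $m$ is constant in $z$, contradicting $G'\ne0$. ∎

### A.4 Proof of Theorem 3.1

#### A.4.1 Notation and a lemma

We again work in one arm. Write $A=A_\theta$, so that $Ah=\sum_{i=1}^4w_i\dot p_i$ with
$$
(w_1,w_2,w_3)=\frac{(G-H,\ F,\ 1-F)}{m(1-m)},\qquad w_4=1.
$$
These weights are smooth and bounded away from zero on the cube. Give directions the Hilbert norm whose square is $\sum_i\|\dot L_i(u_i)\|^2+\sum_{i,j}\|\dot\phi_{ij}\|^2$, plus $\dot p_4^2$ in Design I.

We use the following fact twice. If $g$ is additive and $C^1$ on the open cube, then
$$
\nabla g(x)=\lambda(x)\nabla u_i(x)\text{ for all }x\quad\Longrightarrow\quad g\in\operatorname{span}\{1,u_i\}. \tag{A.4}
$$
Indeed, (C3) makes at least two partial derivatives of $u_i$ nonzero at each point. Locally, $\lambda$ is therefore a function of one coordinate alone and also of another alone. So it is constant.

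**Lemma A.3.** *For every direction of finite Hilbert norm,*
$$
\sum_{i=1}^4\|\dot p_i\|+\sum_{i=1}^k\inf_{b,c}\|\dot u_i-bu_i-c\|\le C\|Ah\|. \tag{A.5}
$$

#### A.4.2 Proof of the theorem

Consider any sequence $\theta^n\in\Theta$ with $\|\psi^n-\psi\|\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{r-1}$ on compact sets to some $\tilde\theta\in\Theta$. Theorem 2.1 gives $\tilde p_i=p_i$. Hence
$$
\tilde L_i'(\tilde u_i)\nabla\tilde u_i=L_i'(u_i)\nabla u_i\ne0,
$$
and (A.4) gives $\tilde u_i=b_iu_i+c_i$ with $b_i\ne0$.

Let $b_i^nu_i+c_i^n$ be the $L^2$ projection of $u_i^n$ on $\operatorname{span}\{1,u_i\}$, so that $b_i^n\to b_i$. Replace $u_i^n$ by $(u_i^n-c_i^n)/b_i^n$, and adjust the link so that $p_i^n$ is unchanged. We call this *alignment*.

For the aligned difference $h=\theta^n-\theta$, the function $\dot u_i$ is orthogonal to $1$ and $u_i$ and tends uniformly to zero. Also, $\dot L_i\to0$ in $C^1$ on the range of $u_i$. With $\dot p_i$ as in (4), Taylor expansion gives, uniformly on the cube,
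$$
p_i^n-p_i=\dot p_i+o(1)|\dot u_i|,\qquad \psi^n-\psi=\sum_i\{w_i+o(1)\}(p_i^n-p_i).
$$
Let $d_n=\sum_i\|\dot p_i\|+\sum_i\|\dot u_i\|$. Lemma A.3 yields $d_n\le C\|\psi^n-\psi\|+o(d_n)$.

The sequence was arbitrary. Hence there are $\delta,C>0$ such that every $\tilde\theta\in\Theta$ with $\|\tilde\psi-\psi\|\le\delta$ can be aligned, using slopes of absolute value in $[1/C,C]$, so that
$$
\|\tilde p-p\|+\sum_i\|\tilde u_i-u_i\|+\sum_i\|(\tilde L_i-L_i)(u_i)\|\le C\|\tilde\psi-\psi\|. \tag{A.6}
$$
Since $\|\tilde p-p\|$ is bounded on $\Theta$, the first assertion follows.

The class of functions $\tilde\psi$ is uniformly bounded and has supremum-norm entropy $O(\varepsilon^{-1/r})$. The log-likelihood is Lipschitz in $\tilde\psi$, and by (C1) its expected deficit is at least $c\|\tilde\psi-\psi\|^2$. The standard rate theorem therefore gives $\|\hat\psi-\psi\|=O_p(n^{-r/(2r+1)})$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 3.2.5 and Lemma 3.4.2). The second assertion follows. ∎

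#### A.4.3 Proof of Lemma A.3

We use compactness to obtain a closed range, as Breiman and Friedman (1985) did for ordinary additive models.

**Step 1: Integral equations.** Apart from the constant in Design I,
$$
Ah=\sum_\nu c_\nu(x)^\top h_\nu\{\zeta_\nu(x)\}.
$$
Here $\zeta_\nu$ runs through $u_1,\dots,u_k,x_1,\dots,x_D$. For $\zeta_\nu=u_i$, we have $h_\nu=\dot L_i$ and $c_\nu=w_i$. For $\zeta_\nu=x_j$, we have $h_\nu=(\dot\phi_{ij})_{i\le k}$ and $c_\nu=\nabla\Psi\{u(x)\}$.

Choose a smooth cutoff $\chi\ge0$ as follows.

- If $\zeta_\nu=u_i$, fix $z_0$ in the interior of its range. Take $\chi$ compactly supported in the open cube and positive at some point where $u_i=z_0$.
- If $\zeta_\nu=x_j$, take $\chi$ to be a function of the other coordinates, compactly supported in $(0,1)^{D-1}$ and positive at the projection of a regular point.

With $d\sigma$ denoting surface measure, define
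$$
R_\nu f(z)=\int_{\{\zeta_\nu=z\}}\chi\,c_\nu f\,|\nabla\zeta_\nu|^{-1}\,d\sigma.
$$
By the coarea formula and the Cauchy–Schwarz inequality, $R_\nu$ is bounded between Lebesgue $L^2$ spaces. For almost every $z$,
$$
R_\nu Ah(z)=Q_\nu(z)h_\nu(z)+\sum_{\nu'\ne\nu}\int N_{\nu\nu'}(z,z')h_{\nu'}(z')\,dz'. \tag{A.7}
$$
Here $Q_\nu=R_\nu c_\nu^\top$, and $N_{\nu\nu'}$ is the density of the image of $\chi c_\nu c_{\nu'}^\top dx$ under $(\zeta_\nu,\zeta_{\nu'})$. In Design I the constant adds a smooth term of rank one.

By (C3), each map $(\zeta_\nu,\zeta_{\nu'})$ is a submersion, so $Q_\nu$ and $N_{\nu\nu'}$ are smooth. Also by (C3), $\zeta_{\nu'}$ has no extremum on the support of $\chi$. Thus $z'$ is confined to a compact subset of the interior of its range. The density of each $\zeta_{\nu'}$ is bounded above everywhere and bounded below on such subsets. The integral operators in (A.7) are therefore compact and have smooth images.

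If $\zeta_\nu=u_i$, then $Q_\nu(z_0)>0$. If $\zeta_\nu=x_j$, then $Q_\nu$ is positive definite on all of $[0,1]$. To see this, note that by Lemma A.1 the part of each slice where $\chi>0$ is mapped by $u$ onto a set with nonempty interior. A null vector $a$ of $Q_\nu(z)$ would satisfy $\partial_a\Psi=0$ there. In Design II this forces $a_4=0$, since $K'$ is not constant. In both designs, (A.2) then gives $a=0$.

**Step 2: The kernel.** Suppose $Ah=0$. By (A.7), every $h_\nu$ is smooth in the interior of its range. Let $\dot\Phi$ have entries $\dot\phi_{ij}'(x_j)$, $j\le k+1$. We can write $Ah=\dot\Psi(u)+\nabla\Psi(u)^\top\dot u$ with $\dot\Psi$ smooth. Differentiating in $x_1,\dots,x_{k+1}$ gives
$$
\dot\Phi\nabla\Psi+\Phi(\nabla\dot\Psi+\nabla^2\Psi\,\dot u)=0.
$$
Near a regular point, Lemma A.1 gives $\dot\Phi=\Phi B^\top$ for a constant $B$. Hold $x_j$ fixed for $j>k$. On a box in $u$-space we then have
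$$
\dot p_i=\lambda_i(u_i)+L_i'(u_i)\sum_{l\ne i}B_{il}u_l\qquad(i\le k)
$$
for smooth functions $\lambda_i$.

In Design II, put $a=(B_{14},B_{24},B_{34})$ and differentiate $Ah=0$ in $u_4$:
$$
\partial_a\Lambda+\lambda_4'(u_4)+K''(u_4)\sum_{l\le3}B_{4l}u_l=0.
$$
Comparing two values of $u_4$ at which $K''$ differs gives $B_{4l}=0$ for $l\le3$. Then $\partial_a\Lambda$ is constant, so $a=0$ by (A.2), and $\lambda_4'=0$.

In either design, $\dot p_4$ is now a constant $\kappa$, and
$$
(G-H)\dot p_1+F\dot p_2+(1-F)\dot p_3=-\kappa m(1-m). \tag{A.8}
$$
Applying $\partial_2\partial_3$ gives
$$
F'(B_{13}G'-B_{12}H')+B_{23}FG''+B_{32}(1-F)H''=2\kappa F(1-F)G'H'.
$$
By Assumption 4, the functions $G',H',G'',H'',G'H'$ of $(u_2,u_3)$ are linearly independent. Hence $\kappa=B_{13}=B_{12}=B_{23}=B_{32}=0$.

Next differentiate (A.8) in $u_2$, divide by $F$, and differentiate in $u_1$. The result is
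$$
(\lambda_1/F)'G'+B_{21}G''=0.
$$
So $B_{21}=0$ and $\lambda_1/F$ is constant. Similarly, $B_{31}=0$ and $\lambda_1/(1-F)$ is constant. As $F$ is not constant, $\lambda_1=0$. Equation (A.8) becomes $F\lambda_2(u_2)+(1-F)\lambda_3(u_3)=0$, which forces $\lambda_2=\lambda_3=0$.

Thus every $\dot p_i$ vanishes at regular points, and by continuity on the open cube. Then $\dot u_i=-\dot L_i(u_i)/L_i'(u_i)$, and (A.4) gives $\dot u_i\in\operatorname{span}\{1,u_i\}$. The left side of (A.5) therefore vanishes on $\ker A$.

**Step 3: The range is closed.** Suppose that $h^n\to0$ weakly and $\|Ah^n\|\to0$. By (A.7) and compactness, $\dot\phi_{ij}^n\to0$ in $L^2[0,1]$. Likewise, $\dot L_i^n\to0$ in $L^2$ on compact subsets of the interior of the range of $u_i$. The constant in Design I also tends to zero.

Let $E_i$ be the set of $x$ at which $u_i$ is within $\delta$ of its minimum or maximum. By (C4), these sets are disjoint for small $\delta$. We have shown that $\dot L_l^n(u_l)\to0$ in $L^2(E_l^c)$ for each $l$. On $E_i$, therefore, all terms of $Ah^n$ other than $w_i\dot L_i^n(u_i)$ tend to zero. That term must tend to zero as well. Hence $h^n\to0$ strongly.

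It follows that $A$ is bounded below on $(\ker A)^\perp$. Otherwise, some unit vectors in that space would satisfy $Ah^n\to0$ and converge weakly, necessarily to zero, contradicting strong convergence. The left side of (A.5) is a continuous seminorm that vanishes on $\ker A$, so (A.5) follows. ∎

### A.5 Proof of Theorem 3.2

**Step 1: The representer.** Lemma A.3 and (C1) give
$$
|\mathbb E_S(\dot\rho_{\theta,\tau}h)|\le C\bigl[\mathbb E_S\{V(Ah)^2\}\bigr]^{1/2}.
$$
The Riesz representation theorem gives $\gamma_0$. By continuity, its defining identity extends to Lipschitz directions.

**Step 2: Accuracy of the first stage.** With probability tending to one, we can align $\hat\theta$ as in (A.6). In the aligned coordinates, $\mathcal B$ is replaced by a set between $C^{-1}\mathcal B$ and $C\mathcal B$. This affects only constants below.

Let $\varepsilon_n$ be the largest of the $C^1$ norms of $\hat u_{ti}-u_{ti}$ on the cube and of $\hat L_{ti}-L_{ti}$ on the range of $u_{ti}$. In Design I, include $|\hat p_{t4}-p_{t4}|$ as well.

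For functions on the cube with uniformly bounded derivatives through order $r$, the Gagliardo–Nirenberg inequality gives
$$
\|f\|_{C^1}\le C\|f\|^{(r-1)/(r+D/2)}.
$$
Apply it to $\hat u_{ti}-u_{ti}$ and to $(\hat L_{ti}-L_{ti})\circ u_{ti}$, recalling that $\nabla u_{ti}\ne0$. Since $r\ge D+1\ge6$,
$$
\frac r{2r+1}\cdot\frac{r-1}{r+D/2}\ge\frac6{13}\cdot\frac{10}{17}>\frac14.
$$
Thus $\varepsilon_n=o_p(n^{-1/4})$, and also $\bar\tau-\tau=o_p(n^{-1/4})$.

The range of $\hat u_{ti}$ lies within $\varepsilon_n$ of that of $u_{ti}$, and the links have bounded second derivatives. Hence $\theta-\hat\theta$ is represented on the fitted ranges by a direction $\hat h\in C\varepsilon_n\mathcal B$. Taylor expansion gives, uniformly,
$$
\mu-\hat\mu=\hat VA_{\hat\theta}\hat h+o_p(n^{-1/2}),\qquad
\rho_{\theta,\tau}-\rho_{\hat\theta,\tau}=\dot\rho_{\hat\theta,\bar\tau}\hat h+o_p(n^{-1/2}). \tag{A.9}
$$

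**Step 3: Convergence of the weights.** The functions $\dot\rho_{\theta,\tau}h-\gamma_0VAh$, for $h\in C\mathcal B$, have mean zero. They have the square-integrable envelope $C(1+|\gamma_0|)$ and $L^2$ bracketing entropy $O(1/\varepsilon)$. They thus form a Donsker class, and their empirical means are uniformly $O_p(n^{-1/2})$.

Replacing $(\theta,\tau)$ by $(\hat\theta,\bar\tau)$ changes these means by $o_p(n^{-1/4})$ uniformly, because the directions are Lipschitz. So $\gamma_0$ satisfies (5) with probability tending to one.

Put $\langle f,g\rangle_n=\mathbb P_n(\hat Vfg)$. On that event, minimality gives $\|\hat\gamma\|_n\le\|\gamma_0\|_n=O_p(1)$. Feasibility of both weights gives $\langle\hat\gamma-\gamma_0,A_{\hat\theta}h\rangle_n=o_p(1)$ for each fixed smooth $h$.

By choice of $h$, the probability limit of $\|A_{\hat\theta}h-\gamma_0\|_n$ can be made arbitrarily small. Hence $\langle\hat\gamma-\gamma_0,\gamma_0\rangle_n=o_p(1)$, and
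$$
\|\hat\gamma-\gamma_0\|_n^2=\|\hat\gamma\|_n^2-\|\gamma_0\|_n^2-2\langle\hat\gamma-\gamma_0,\gamma_0\rangle_n\le o_p(1). \tag{A.10}
$$

**Step 4: Asymptotic linearity.** Let $\hat\tau_1$ be the corrected estimate from one split. By (A.9),
$$
\begin{aligned}
(\mathbb P_n\hat\omega)(\hat\tau_1-\tau)
={}&\mathbb P_n\{\rho_{\theta,\tau}+\hat\gamma(Y^*-\mu)\}\\
&-\mathbb P_n(\dot\rho_{\hat\theta,\bar\tau}\hat h-\hat\gamma\hat VA_{\hat\theta}\hat h)+o_p(n^{-1/2}).
\end{aligned}
$$
By (5), the second term is at most $C\varepsilon_nn^{-1/4}=o_p(n^{-1/2})$ in absolute value.

The weights depend only on the first half and on the values of $(T,X)$ in the second. Given these, $\mathbb P_n\{(\hat\gamma-\gamma_0)(Y^*-\mu)\}$ has mean zero and, by (A.10), variance $o_p(1/n)$. We may therefore replace $\hat\gamma$ by $\gamma_0$ in the first term. Averaging the two splits shows that $\hat\tau$ is asymptotically linear with influence function
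$$
\varphi=\{\rho_{\theta,\tau}+\gamma_0(Y^*-\mu)\}/\mathbb E_S\omega.
$$
Its variance is $\sigma^2$. The central limit theorem gives the limit law, and (A.10) gives consistency of the variance estimator.

**Step 5: Efficiency.** Perturb $\theta$ to $\theta+\delta h$ with $h$ smooth. At the same time, multiply the sample density of $(T,X)$ by $1+\delta g$, where $g$ is bounded with mean zero. The score is $g+(Y^*-\mu)Ah$. By (2), the derivative of $\tau$ along this path is
$$
\mathbb E_S(\rho_{\theta,\tau}\,g+\dot\rho_{\theta,\tau}h)/\mathbb E_S\omega,
$$
which is the inner product of that score with $\varphi$. Since $\varphi$ lies in the closed span of these scores, it is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
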